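# Selective Feedback: Adversarially Robust Sequential Decision Making with Logarithmically Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much feedback a sequential decision maker must request if it has to keep the optimal regret against an adversary. We propose a reduction that turns algorithms with regret $\sqrt{cT}$ into one with regret $O(\sqrt{cT})$ in every environment, where $T$ is the time horizon. When one option is better than the rest by a gap $\Delta$, the new algorithm makes only $O(c\log T/\Delta^2)$ queries. It needs to know neither $T$ nor $\Delta$. For prediction with $N$ experts, this lowers the best known number of queries from order $\sqrt T$ to $O(\log N\log T/\Delta^2)$. For multi-armed bandits with gaps $\Delta_i$, the number is $O(\sum_i\log T/\Delta_i^2)$ plus a term that does not depend on $T$. We prove lower bounds that match both rates.

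## 1 Introduction

In many sequential decision problems, acting is cheap and measuring the result is expensive. A service can route a request to one of several predictive models at almost no cost, but it needs a human rater to learn whether the answer was good. A clinic can prescribe a standard treatment routinely, but it needs a follow-up study to record the outcome. In both cases the decision maker chooses which results to measure. We call each measurement a *query*.

If the environment is known to be stationary, few queries are needed. The decision maker can identify the best option from $O(\log T)$ observations and then stop looking. This strategy fails when the environment changes, since the change goes unnoticed. Algorithms for adversarial environments guarantee regret of order $\sqrt T$ under arbitrary changes, but in the worst case this guarantee requires a constant fraction of all results to be queried.

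We ask how many queries such a robust algorithm must make when the environment turns out to be benign. For prediction with expert advice, Castro et al. (2023) showed that about $\sqrt T$ queries suffice when one expert is better than the others in expectation. Their result leaves open whether polynomially many queries are necessary, and what is possible with partial feedback. We show that the right dependence on $T$ is logarithmic, for full and for bandit feedback.

Our algorithm mostly plays a candidate option without querying. It keeps an estimate of the candidate's cumulative lead over the alternatives, and it checks the alternatives at a rate inversely proportional to the square of this lead. These checks are too rare to detect a change with high probability. However, the runs in which a change is detected early earn negative regret, and this pays for the runs in which it is detected late.

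**Key Contributions**

- We give a reduction that keeps the order of the adversarial regret and has logarithmic query cost and logarithmic regret under a gap. It covers experts, multi-armed bandits, contextual bandits and linear bandits. It uses only the regret bounds of the algorithms it is given.
- We show that for a known horizon the leading constant of the adversarial regret can be kept as well.
- We prove matching lower bounds for experts and for bandits. For experts, robustness raises the query cost from order $(\log N+\log T)/\Delta^2$ to order $\log N\log T/\Delta^2$.

**Related Work** Cesa-Bianchi et al. (2005) and Audibert & Bubeck (2010) study a fixed budget of $B$ queries, for which the minimax regret scales as $T/\sqrt B$. The closest work is that of Castro et al. (2023), on binary prediction with expert advice. They keep the worst-case regret bound of exponential weights and, under a gap, use order $\sqrt T/\Delta^2$ labels up to logarithmic factors. To our knowledge this is the best previous bound for an algorithm with optimal worst-case regret. Tsuchiya & Ito (2024) bound the sum of regret and observation costs. Their bound is logarithmic under a gap and of order $T^{2/3}$ in the worst case.

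For purely stochastic bandits, Merlis et al. (2021) study the trade-off between regret and reward queries. Madhushani & Leonard (2020) tie the sharing of feedback to exploring actions and obtain $O(\log T)$ messages. Our queries are also tied to exploring actions. Neither work gives an adversarial guarantee.

Best-of-both-worlds algorithms have small regret in stochastic and in adversarial environments, and the standard ones receive feedback at every step. We use several of their ideas.

- Testing with a robust fallback is due to Bubeck & Slivkins (2012).
- Auer & Chiang (2016) offset missed changes with negative regret, and use changes at many time scales in a lower bound.
- Inverse-square sampling probabilities are those of Tsallis-INF (Audibert & Bubeck, 2010; Zimmert & Seldin, 2021).
- Charging a master algorithm for the regret of a rarely updated base algorithm follows Agarwal et al. (2017).
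- Dann et al. (2023) play a candidate against a base algorithm for the remaining options. They require the base algorithm to be stable under importance weighting, which we do not.

## 2 Methodology

### 2.1 Problem Formulation

There are $N\ge2$ options and a set of outcomes. Option $i$ has loss $\ell(i,\omega)\in[0,1]$ under outcome $\omega$. At time $t=1,2,\dots$ the environment chooses an outcome $\omega_t$. It may randomize, and it may use the entire history $\mathcal F_{t-1}$, including the agent's past random draws. Simultaneously, the agent chooses an option $\varphi_t$ and decides whether to query.

We write $\ell_t(i)=\ell(i,\omega_t)$. A query returns a signal that is a function of $(\varphi_t,\omega_t)$ and includes $\ell_t(\varphi_t)$. Without a query the agent observes nothing. With *experts* the signal is the whole loss vector. With *bandits* it is $\ell_t(\varphi_t)$ alone.

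Let $Q(T)$ be the expected number of queries up to time $T$, and define the regret as
$$R(T)=\max_i\ \mathbb E\sum_{t=1}^T\big(\ell_t(\varphi_t)-\ell_t(i)\big).$$
For a fixed sequence of outcomes this is the expected regret against the best option in hindsight.

A *base algorithm* for a set $I$ of options always queries, and maps its past choices and signals to a distribution on $I$. It has *rate* $c$ if
$$\mathbb E\sum_{t=1}^{\nu}\big(\ell_t(\varphi_t)-\ell_t(i)\big)\le\sqrt{c\,\mathbb E\nu}\tag{1}$$
for every environment, every $i\in I$ and every bounded stopping time $\nu$. Throughout, the decision to stop is made before a step and may use the environment's randomness.

Condition (1) follows from ordinary regret bounds. Suppose that some outcome gives all options the same loss, and that regret $\sqrt{c'n}$ is achievable for every fixed horizon $n$. Restart with horizons $1,2,4,\dots$. An interrupted run can be padded with the constant outcome. The left side of (1) is therefore at most $\mathbb E\sum_{e\ge0:\,2^e\le\nu}\sqrt{c'2^e}\le\sqrt{12c'\,\mathbb E\nu}$.

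**Assumption 1.** The options are partitioned into groups $G_1,\dots,G_J$, and numbers $c_j\ge1$ and $c\ge\sum_jc_j$ are given. The agent has a base algorithm of rate $c$ for the set of all options. For every option $g$ and every group $G_j\ne\{g\}$, it has a base algorithm of rate $c_j$ for $G_j\setminus\{g\}$.

One group is enough for most applications. Finer groups give finer dependence on the gaps.

**Definition 1 (Gap Condition).** An environment has *gaps* $\Delta_j\in(0,1]$ if there is an option $i^*$ such that
$$\mathbb E\big[\ell_t(i)-\ell_t(i^*)\mid\mathcal F_{t-1}\big]\ge\Delta_j\qquad\text{for all }t,\ j\text{ and }i\in G_j\setminus\{i^*\}.$$
With $j$ ranging over the groups $G_j\neq\{i^*\}$, we set
$$\Delta=\min_j\Delta_j,\qquad H_1=\sum_j\frac{c_j}{\Delta_j},\qquad H_2=\sum_j\frac{c_j}{\Delta_j^2}.$$

Independent, identically distributed outcomes with a unique best option satisfy this condition. The agent does not know whether it holds.

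### 2.2 Our Algorithm

Fix $A=64$ and $\varepsilon=4/A=1/16$. *Block* $m\ge0$ consists of the times $2^m,\dots,2^{m+1}-1$. Within block $m$ we write
$$L=2^m,\qquad a_j=A^2c_jL.$$
Let $m_1$ be the least $m$ with $2^m\ge4c$.

The agent alternates between running the base algorithm for all options and running *phases*. A phase has a candidate $g$ and a *margin* $W^j$ for each group $G_j\ne\{g\}$. The margin tracks the lead of $g$ over that group.

**Definition 2 (Phase Rule).** The blocks before $m_1$ are *open*. In an open block the agent runs a fresh copy of the base algorithm for all options.

If block $m-1$ is open and $m\ge m_1$, a phase starts with block $m$. Its candidate is the option chosen at a uniformly random step of block $m-1$. Its margins start at $20A\sqrt{c2^m}$. Before each step of the phase the agent computes
$$q^j=\frac{a_j}{(W^j)^2},\qquad q=\sum_jq^j.$$
If $q\le1/2$, the step is *sparse* and follows Definitions 3 and 4. Otherwise the phase ends. The agent then runs a fresh copy of the base algorithm for all options until the end of the block, and the next block is open.

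Steps that are not sparse are called *full*. Every phase starts with $q\le1/400$.

**Definition 3 (Sampling and Query Rule).** In each block, group $j$ has one fresh copy of the base algorithm for $G_j\setminus\{g\}$ for each integer $u$. Copy $u$ is *current* when $2^u\le W^j<2^{u+1}$.

In a sparse step, each group draws a new proposal $y^j$ from the distribution of its current copy. Then exactly one of the following events occurs.

- For each $j$, with probability $q^j$, the agent plays $y^j$, queries, and sets $D^j=\ell_t(y^j)/q^j$. It then passes $y^j$ and the signal to the current copy of group $j$ with probability $(W^j/2^{u+1})^2$.
- For each $j$, with probability $q^j$, the agent plays $g$, queries, and sets $D^j=-\ell_t(g)/q^j$.
- With probability $1-2q$, the agent plays $g$ and does not query.

Every $D^j$ that was not set is zero.

**Definition 4 (Margin Rule).** Let $V^j$ be the largest value of $W^j$ so far in the block. After a sparse step, $W^j$ is replaced by the unique solution $W'$ of
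$$W'+\varepsilon\,(W'-V^j)^+=\min\{W^j+D^j,\ a_j/4\}.$$
When a phase passes into a new block, every margin is first divided by $1+\varepsilon$.

Copy $u$ is updated with the constant probability $a_j/4^{u+1}$ whenever it is current. This is why its ordinary regret bound is enough. The two deductions involving $\varepsilon$ pay for the regret of the copies.

## 3 Results

All constants hidden by $O(\cdot)$ are absolute, and $T\ge2$.

**Regret and Query Cost**

**Theorem 1.** *Under Assumption 1, the algorithm satisfies $R(T)=O(\sqrt{cT})$ in every environment. Under the gap condition it also satisfies*
$$Q(T)=O\Big(H_2\log T+\frac c{\Delta^2}\Big),\qquad R(T)=O\Big(H_1\log T+\frac c\Delta\Big).$$

The proof is in Appendix A.

To apply the theorem we use four published regret bounds for a horizon $n$.

- Exponential weights has regret at most $\sqrt{(n/2)\ln N}$ for experts (Cesa-Bianchi & Lugosi, 2006).
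- INF has regret $O(\sqrt{nN})$ for bandits (Audibert & Bubeck, 2010).
- Exp4 has regret $O(\sqrt{nK\log N})$ for contextual bandits with $K$ actions, where the options are $N$ policies (Auer et al., 2002).
- Exp2 with John's exploration has regret $O(\sqrt{nd\log N})$ for linear bandits with $N$ options in $\mathbb R^d$ (Bubeck et al., 2012).

These bounds hold against adaptive environments for a fixed comparator, and they apply to any subset of the options. For bandits we take singleton groups with $c_j=1$. In the other cases we take one group. Theorem 1 then gives the following orders.

| Problem | Regret in every environment | Queries under the gap condition |
|---|---|---|
| Experts | $\sqrt{T\log N}$ | $\log N\log T/\Delta^2$ |
| Bandits | $\sqrt{NT}$ | $\sum_{i\ne i^*}\log T/\Delta_i^2+N/\Delta^2$ |
| Contextual bandits | $\sqrt{KT\log N}$ | $K\log N\log T/\Delta^2$ |
| Linear bandits | $\sqrt{dT\log N}$ | $d\log N\log T/\Delta^2$ |

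**Leading Constant** For a known horizon, the regret added by the reduction can be made of lower order.

**Theorem 2.** *Let Assumption 1 hold, and let $T$ and $\Lambda\ge2$ be given. Suppose that, for every horizon $n\le T$, some algorithm that always queries has regret at most $R_0\ge 0$ in every environment. Then there is an algorithm with*
$$R(T)\le R_0+O\big(\sqrt{cT/\Lambda}\,\log\Lambda\big)$$
*in every environment, and with $Q(T)=O\big(H_2\log T+(c/\Delta^2)\Lambda\log\Lambda\big)$ under the gap condition.*

The proof is in Appendix B. For experts, the choice $\Lambda=2+\sqrt{\log T}$ gives worst-case regret $(1+o(1))\sqrt{(T/2)\ln N}$ with $O(\log N\log T/\Delta^2)$ queries. This applies in particular to the binary prediction problem of Castro et al. (2023), where a label reveals the loss of every expert.

**Lower Bound** We treat experts and bandits together. Under *group feedback*, the outcomes are loss vectors in $\{0,1\}^N$, and a query to an option reveals the losses of its group. Fix $i^*$ and let $n_j=|G_j\setminus\{i^*\}|$. Let $P$ be the environment in which all losses are independent Bernoulli variables, with mean $1/2$ for $i^*$ and mean $1/2+\Delta_j$ on $G_j\setminus\{i^*\}$, where $0<\Delta_j\le1/8$.

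**Theorem 3.** *Under group feedback, suppose that an algorithm has $R(T)\le R$ for every fixed sequence of outcomes, where $R\ge1$. Then in environment $P$,*
$$Q(T)\ge\frac1{1120}\sum_j\frac{\ln(1+n_j)}{\Delta_j^2}\,\max\Big\{0,\Big\lfloor\log_2\frac{\Delta_jT}{16R}\Big\rfloor\Big\}.$$
*This holds even if the algorithm knows $T$ and the parameters of $P$.*

The proof is in Appendix C. Suppose that $R\le T^{\alpha}$ for a fixed $\alpha<1$ and that $T$ is large. The bound is then of order $\log N\log T/\Delta^2$ for experts and $\sum_{i\ne i^*}\log T/\Delta_i^2$ for bandits. So the coefficients of $\log T$ in the first two rows of the table are optimal up to constants, even among algorithms with much weaker worst-case regret.

For comparison, consider experts whose outcomes are known to be independent and identically distributed. An agent can query until Hoeffding confidence intervals separate the best expert, and then stop. This takes $O(\log(NT)/\Delta^2)$ queries. The product of logarithms in Theorem 3 is therefore a cost of robustness.

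## 4 Discussion and Conclusion

An agent can keep the optimal adversarial regret while observing only logarithmically many results in an environment with a gap. We obtained this through a general reduction, and we determined the optimal order of the query cost for experts and for bandits.

Our guarantees concern the expected regret against a fixed option. Some such restriction is needed, since for bandits logarithmic stochastic regret is incompatible with near-optimal regret against the best option in hindsight under an adaptive adversary (Auer & Chiang, 2016). Our lower bound assumes that a step without a query reveals nothing, so it does not cover models in which the experts' advice is visible for free. We have not optimized constants. Matching lower bounds for contextual and linear bandits, and query bounds for corrupted stochastic environments, remain open.

## Appendix A: Regret and Query Cost

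We drop the group index when it is fixed.

The margins always satisfy $0<W\le a/4$. At the start of a phase this holds because $L\ge4c$ gives $20A\sqrt{cL}\le10AL\le a/4$. If it holds before a sparse step, then $|D|\le W^2/a\le W/4$, so Definition 4 preserves it. A change of block also preserves it.

In a sparse step at time $t$, put $\gamma^j=\mathbb E[\ell_t(y^j)-\ell_t(g)\mid\mathcal F_{t-1}]$. Conditionally on $\mathcal F_{t-1}$,
$$\mathbb ED^j=\gamma^j,\quad\mathbb E(D^j)^2\le\frac2{q^j},\quad\mathbb E(D^j)^+\le1,\quad\mathbb E\big[\ell_t(\varphi_t)-\ell_t(g)\big]=\sum_jq^j\gamma^j.\tag{2}$$

**Lemma 1.** *Let $W',V'$ be the values of $W,V$ after a sparse step. For $k\in\{1,2\}$, conditionally on the past,*
$$\mathbb E\big[W'^{-k}+\varepsilon V'^{-k}\big]\le W^{-k}+\varepsilon V^{-k}-k\gamma W^{-k-1}+W^{-k}/L.$$

**Proof of Lemma 1.** For $|x|\le1/4$ we have $(1+x)^{-k}\le1-kx+5x^2$. Take $x=D/W$, for which (2) gives $\mathbb Ex^2\le2/a$. Then
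$$\mathbb E(W+D)^{-k}\le W^{-k}-k\gamma W^{-k-1}+10W^{-k}/a.$$

Let $Y=\min\{W+D,a/4\}$. If $Y\ne W+D$, then $W>a/5$ and $W\le Y<W+D$. In that case
$$Y^{-k}-(W+D)^{-k}\le kDW^{-k-1}\le10DW^{-k}/a.$$
Since $\mathbb ED^+\le1$ and $20/a\le1/L$, we obtain
$$\mathbb EY^{-k}\le W^{-k}-k\gamma W^{-k-1}+W^{-k}/L.$$

It remains to show that $W'^{-k}-Y^{-k}\le\varepsilon(V^{-k}-V'^{-k})$. If $Y\le V$, both sides vanish. Otherwise $V'=W'>V$ and $Y-W'=\varepsilon(V'-V)$, and the inequality follows from the convexity of $w\mapsto w^{-k}$. ∎

The next lemma bounds the regret of the candidate in terms of the initial margin, however long the phase lasts.

**Lemma 2.** *Condition on the history at the start of a phase that begins with block $m$. For every option $i$ and bounded stopping time $\nu$,*
$$\mathbb E\sum_t\big(\ell_t(g)-\ell_t(i)\big)\le22A\sqrt{c2^m},$$
*where the sum is over the sparse steps $t\le\nu$ of the phase.*

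**Proof of Lemma 2.** We may assume that $i\ne g$. Consider the group $j$ that contains $i$. Only the steps in the sum are counted below.

Fix a block of length $L$ and a copy $u$. Let $\mathcal T$ be the set of counted steps at which this copy is current. Membership of $t$ in $\mathcal T$ is determined before step $t$. For $t\in\mathcal T$ the copy is updated with probability $\rho=a/4^{u+1}$. Given the past, the update indicator, the proposal $y_t$ and the outcome $\omega_t$ are independent.

The steps at which the copy is updated form a valid interaction with an environment. That environment simulates everything else, including the proposals that are not passed to the copy. In each step it first draws the update indicator. If the indicator is one, it submits $\omega_t$ and lets the copy draw $y_t$. It stops when no counted step of the block remains.

Condition on $\mathcal T\ne\emptyset$ and on the history before its first step. The expected number of updates is at most $\rho L$, so (1) gives
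$$\mathbb E\sum_{t\in\mathcal T}\big(\ell_t(y_t)-\ell_t(i)\big)=\frac1\rho\,\mathbb E\sum_{\text{updates}}\big(\ell_t(y_t)-\ell_t(i)\big)\le\sqrt{\frac{c_jL}\rho}=\frac{2^{u+1}}A.$$

For a block $r$ that has counted steps, let $V_r$ be the value of $V$ after the last of them. Every copy used in that block has $2^u\le V_r$, and $\sum_{u:\,2^u\le V_r}2^{u+1}/A\le\varepsilon V_r$. Summing over copies and blocks,
$$\mathbb E\sum_t\big(\ell_t(y_t)-\ell_t(i)\big)\le\varepsilon\,\mathbb E\sum_rV_r.\tag{3}$$

Definition 4 implies $W'+\varepsilon V'\le W+\varepsilon V+D$. Hence the sum of $D_t$ over block $r$ is at least
$$W_{\rm end}+\varepsilon V_r-(1+\varepsilon)W_{\rm start}.$$
The value of $W_{\rm end}$ in one block equals the value of $(1+\varepsilon)W_{\rm start}$ in the next. These bounds therefore telescope to
$$\sum_tD_t\ge\varepsilon\sum_rV_r-(1+\varepsilon)\,20A\sqrt{c2^m}.\tag{4}$$
By (2), $\mathbb E\sum_tD_t=\mathbb E\sum_t(\ell_t(y_t)-\ell_t(g))$. Subtracting the expectation of (4) from (3) proves the lemma. ∎

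For a time $t$ during a phase, define $\Psi_t=\sum_ja_j/W_t^j$, using the margins before the step. By the Cauchy–Schwarz inequality,
$$\Psi_t=A\sum_j\sqrt{c_jLq_t^j}\le A\sqrt{cLq_t}.\tag{5}$$

**Lemma 3.** *For every option $i$ and bounded stopping time $\nu$,*
$$\mathbb E\sum_{t\le\nu}\big(\ell_t(\varphi_t)-\ell_t(i)\big)\le\mathbb E\sum_m\Big[23A\sqrt{c2^m}\,I_m+2\Psi_{2^m}\mathbb I\{\mathcal S_m\ne\emptyset\}+2^{-m}\sum_{t\in\mathcal S_m}\Psi_t\Big].$$
*Here $\mathcal S_m$ is the set of sparse steps $t\le\nu$ in block $m$. The indicator $I_m$ is one if block $m$ contains, by time $\nu$, a full step or the first step of a phase.*

**Proof of Lemma 3.** The base algorithm for all options is started at most once per block. By (1), its conditional regret in block $m$ is at most $\sqrt{c2^m}$.

In a sparse step, split the regret into $\ell_t(g)-\ell_t(i)$ and $\ell_t(\varphi_t)-\ell_t(g)$. Lemma 2 bounds the first part. Together with the full steps, this gives the term with $I_m$.

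By (2), the second part has conditional mean $\sum_jq^j\gamma^j$. Lemma 1 with $k=1$, multiplied by $a$, gives for each group
$$q^j\gamma^j\le\Big(\frac aW+\frac{\varepsilon a}V\Big)-\mathbb E\Big[\frac a{W'}+\frac{\varepsilon a}{V'}\,\Big|\,\mathcal F_{t-1}\Big]+\frac a{LW}.$$
Sum over the groups and over $\mathcal S_m$, and take expectations. The first two terms telescope. Since $V=W$ at the start of the block, they contribute at most $(1+\varepsilon)\Psi_{2^m}$ when $\mathcal S_m\neq\emptyset$. ∎

In Lemmas 4 and 5 the gap condition holds. Call a block *good* if, at its start, a phase with candidate $i^*$ begins or is still running. Call it *wrong* if the same is true with another candidate.

**Lemma 4.** *Condition on the history at the start of a good block of length $L$. For $0\le n\le L$, let $q^j(n)$ be the value of $q^j$ after $n$ sparse steps of the block, or zero if the block has fewer sparse steps. Let $q(n)=\sum_jq^j(n)$. Let $\bar q^j$ be the value of $q^j$ at the start of the next block, or zero if the phase ends in this block. Then*

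1. $\mathbb E[Lq^j(n)]\le2Lq^j(0)+8A^2c_j/\Delta_j^2$;
2. $\mathbb E[2L\bar q^j]\le\frac12Lq^j(0)+40A^2c_j/\Delta_j^2$;
3. $\mathbb P(\max_nq(n)>z)\le3q(0)/z$ *for every $z>0$.*

*In particular, the phase ends in this block with probability at most $6q(0)$.*

**Proof of Lemma 4.** Since $g=i^*$, we have $\gamma^j\ge\Delta_j$. Considering the cases $W\le2\Delta_jL/5$ and $W>2\Delta_jL/5$ separately shows that
$$\frac{2\Delta_jq^j}W\ge\frac{5q^j}L-\frac{125a}{4\Delta_j^2L^3}.$$
Multiply Lemma 1 with $k=2$ by $a$ and insert this bound. Because $L\ge4$, we get
$$\mathbb Eq^j(n+1)\le\Big(1-\frac4L\Big)\mathbb Eq^j(n)+\frac{125a}{4\Delta_j^2L^3}+v_n,$$
where $v_n\ge0$ is the expected decrease of $\varepsilon a/V^2$ in that step. Since $\sum_nv_n\le\varepsilon q^j(0)$, it follows that
$$\mathbb E[Lq^j(n)]\le\big(e^{-4n/L}+\varepsilon\big)Lq^j(0)+8A^2c_j/\Delta_j^2.$$
This proves part 1.

Next, $2L\bar q^j=4(1+\varepsilon)^2Lq^j(L)$. Part 2 follows because $4(1+\varepsilon)^2(e^{-4}+\varepsilon)<1/2$ and $32(1+\varepsilon)^2<40$.

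For part 3, consider the process
$$(1+1/L)^{-n}\Big(q(n)+\varepsilon\sum_j\frac{a_j}{(V^j)^2}\Big),$$
where $V^j$ is evaluated after $n$ sparse steps. Set the process to zero if the block has fewer than $n$ sparse steps. By Lemma 1 it is a nonnegative supermartingale, and it starts at $(1+\varepsilon)q(0)$. The maximal inequality and $e(1+\varepsilon)<3$ give part 3. The last claim is the case $z=1/2$. ∎

Put $T_0=c/\Delta^2$, so that $c\le T_0$ and $H_2\le T_0$. Define the following quantities.

- $s_m$ is the probability that a phase starts with block $m$.
- $w_m$ is the probability that block $m$ is wrong.
- $b_m$ is the probability that block $m$ is wrong or contains a full step.
- $x_m=\mathbb E[q_{2^m}\mathbb I\{\text{block }m\text{ is good}\}]$.

**Lemma 5.** *Let $Z_m=2^m(x_m+s_m+b_m)$. Then $Z_m=O(T_0)$ for every $m$, and $\sum_{m\le M}Z_m=O((M+1)H_2+T_0)$ for every $M$.*

**Proof of Lemma 5.** We first bound the number of late phases. Suppose that a phase starts with block $m$, and condition on the history at the start of the open block $m-1$. By (1), the expected number of steps of that block with $\varphi_t\ne i^*$ is at most $\sqrt{c2^{m-1}}/\Delta$. So the candidate differs from $i^*$ with probability at most
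$$\pi_m=\min\big\{1,\sqrt{2T_0/2^m}\big\}.$$
If the candidate is $i^*$, we iterate part 2 of Lemma 4. The probability that the phase ever ends is then at most
$$6\sum_{n\ge0}2^{-m-n}\Big(\frac{2^{m-n}}{400}+80A^2H_2\Big)=\frac1{50}+\frac{960A^2H_2}{2^m}.$$
Thus a phase that starts with $2^m\ge4000A^2T_0$ ends with conditional probability at most $1/2$. The expected number of such phases is at most two:
$$\sum_{m:\ 2^m\ge4000A^2T_0}s_m\le2.\tag{6}$$

Next we bound the time spent with a wrong candidate. Apply Lemma 2 with $i=i^*$ and let $\nu\to\infty$. A phase that starts with block $m$ and has $g\ne i^*$ makes at most $22A\sqrt{2^mT_0}$ sparse steps in expectation.

Let $d_r$ be $2^r$ times the probability that block $r$ is wrong and is not the first block of its phase. Such a block is preceded by a block of $2^{r-1}$ sparse steps of the same phase. Therefore
$$\sum_rd_r\le44A\sum_ms_m\pi_m\sqrt{2^mT_0}=44A\sum_ms_m\min\big\{\sqrt{2^mT_0},\sqrt2\,T_0\big\}=O(T_0).$$
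The last step uses a geometric sum for $2^m<4000A^2T_0$ and (6) for the other terms.

Write $X_m=2^mx_m$, $S_m=2^ms_m$ and $e_m=d_m+2^m\mathbb I\{\pi_m>1/16\}$. We have shown that
$$2^mw_m\le\pi_mS_m+d_m\le\frac{S_m}{16}+e_m,\qquad\sum_me_m=O(T_0).\tag{7}$$

Now let $m\ge m_1$. A good block either continues a phase or starts one with $q\le1/400$. A phase starts with block $m+2$ exactly when a phase ends in block $m$. Lemma 4 and (7) therefore give
$$X_{m+1}\le\frac{X_m}2+40A^2H_2+\frac{S_{m+1}}{400},$$
$$S_{m+2}\le2^{m+2}(6x_m+w_m)\le24X_m+\frac{S_m}4+4e_m.$$
For $U_m=X_m+S_{m+1}/96+S_m/192$, these two inequalities imply
$$U_{m+1}\le\tfrac34U_m+40A^2H_2+e_m.$$
Also $U_{m_1}=O(c)$. Hence $U_m=O(T_0)$ and $\sum_{m_1\le m\le M}U_m=O((M+1)H_2+T_0)$.

A block with a full step is either open or contains the end of a phase. So for $m\ge m_1$ we have $b_m\le s_{m+1}+s_{m+2}+w_m$, and thus $Z_m=O(U_m+U_{m+1}+e_m)$. The blocks before $m_1$ contribute at most $8c$ in total. ∎

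**Proof of Theorem 1.** Take $\nu=T$ in Lemma 3. By (5), block $m$ contributes $O(\sqrt{c2^m})$ in every environment. Summing over $2^m\le T$ gives $R(T)=O(\sqrt{cT})$.

Now assume the gap condition. A sparse step is queried with probability $2q$. By part 1 of Lemma 4, the expected number of queries in block $m$ is at most
$$2^mb_m+4\cdot2^mx_m+16A^2H_2.$$
Lemma 5 then gives $Q(T)=O(H_2\log T+T_0)$.

For the regret we use Lemma 3 again. By Lemma 5, both $s_m$ and $b_m$ are $O(\min\{1,T_0/2^m\})$. So the terms with $I_m$, together with all terms from wrong blocks, sum to
$$O\Big(\sum_m\sqrt{c2^m}\,\min\{1,T_0/2^m\}\Big)=O\big(\sqrt{cT_0}\big)=O(c/\Delta).\tag{8}$$

It remains to treat the good blocks. Let $\psi_m=\mathbb E[\Psi_{2^m}\mathbb I\{\text{block }m\text{ is good}\}]$. Condition on the start of a good block and apply Jensen's inequality to each summand of (5). Part 1 of Lemma 4 shows that the remaining terms of block $m$ contribute $O(\psi_m+H_1)$. Part 2 shows that
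$$\psi_{m+1}\le\frac{\psi_m}{\sqrt2}+7A^2H_1+s_{m+1}A\sqrt{c2^{m+1}}.$$
We have $\psi_0=0$, and the last terms sum to $O(c/\Delta)$ as in (8). Therefore $\sum_{2^m\le T}\psi_m=O(H_1\log T+c/\Delta)$, which completes the proof. ∎

## Appendix B: Leading Constant

**Proof of Theorem 2.** Let $p_t$ be the conditional probability that the algorithm of Section 2.2 queries at time $t$. It equals $1$ in a full step and $2q_t$ in a sparse step, and it is known before the step. Let $\zeta$ be the first time with $tp_t>T/\Lambda$. Run the algorithm of Section 2.2 before time $\zeta$. If $\zeta\le T$, run the given algorithm for the remaining $T-\zeta+1$ steps. This second part has regret at most $R_0$.

For the first part, apply Lemma 3 with $\nu=\min\{\zeta-1,T\}$. Full steps before $\zeta$ occur only at times $t\le T/\Lambda$, and every phase starts right after a full step. So $I_m=1$ implies $2^m\le2T/\Lambda$. In a sparse step of block $m$ before $\zeta$, we have $2^mq_t\le\min\{2^m,T/\Lambda\}$. By (5), the regret of the first part is
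$$O\Big(\sum_{2^m\le T}\sqrt{c\min\{2^m,T/\Lambda\}}\Big)=O\big(\sqrt{cT/\Lambda}\,\log\Lambda\big).$$

Now assume the gap condition. If $\zeta\le T$, then $\zeta$ lies in one of the $O(\log\Lambda)$ blocks with $T/(2\Lambda)<2^m\le T$. In the unmodified run, this block is wrong, or contains a full step, or is good and has $q_t>T/(\Lambda2^{m+2})$ at some step. By part 3 of Lemma 4 and by Lemma 5, for each $m$ this has probability at most
$$b_m+\frac{12\Lambda2^mx_m}T=O\Big(\frac{\Lambda T_0}T\Big).$$
The switch causes at most $T$ further queries. It therefore adds $O(T_0\Lambda\log\Lambda)$ to the query bound of Theorem 1. ∎

## Appendix C: Lower Bound

**Proof of Theorem 3.** By averaging, the regret against any fixed option is at most $R$ whenever the sequence of outcomes is drawn in advance.

Fix a group $j$ with $n=n_j\ge1$, and write $\delta=\Delta_j$ and $G=G_j\setminus\{i^*\}$. Let $s$ be a power of two with $8R/\delta\le s\le T/2$. We call the times $s+1,\dots,2s$ the *window*. Let $U$ be the fraction of the window in which the agent plays an option of $G$. Let $M$ be the number of queries in the window to options of $G_j$. Under $P$, the regret against $i^*$ is at least $\delta s\,\mathbb E_PU$. Hence $\mathbb E_PU\le1/8$.

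For $i\in G$, define $P_i$ by making two changes to $P$. During the window, option $i$ has mean loss $1/2-3\delta$. After the window, all losses are zero.

Consider the regret against $i$ under $P_i$. The first $s$ steps contribute at least $-\delta s$. Each step of the window in which $i$ is not played contributes at least $3\delta$ in expectation. Thus
$$-\delta s+3\delta s\,\mathbb E_{P_i}(1-U)\le R\le\delta s/8,$$
which gives $\mathbb E_{P_i}(1-U)\le3/8$.

Put $B=\lfloor\ln(1+n)/(280\delta^2)\rfloor$ and $\xi=(1-U)\,\mathbb I\{M\le B\}$. Let $\bar P=\frac1n\sum_{i\in G}P_i$. Then
$$\mathbb E_{\bar P}\,\xi\le\frac38,\qquad\mathbb E_P\,\xi\ge\frac78-P(M>B).\tag{9}$$

We now show that the two expectations are close. The law of the agent's behavior is unchanged if its successive queries to $G_j$ in the window are answered from a list of independent loss vectors drawn in advance. The variable $\xi\in[0,1]$ is then a function of the first $B$ entries of this list and of other independent variables. These other variables have the same law under $P$ and under every $P_i$.

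Let $\lambda_i$ be the likelihood ratio of the first $B$ entries under $P_i$ with respect to $P$. The $\lambda_i$ depend on different coordinates, so under $P$ they are independent with mean one. Moreover,
$$\mathbb E_P\lambda_i^2=\Big(1+\frac{16\delta^2}{1/4-\delta^2}\Big)^B\le e^{70\delta^2B}\le(1+n)^{1/4}\le1+\frac n4.$$
Their average $\bar\lambda$ therefore has variance at most $1/4$, and
$$\big|\mathbb E_P\,\xi-\mathbb E_{\bar P}\,\xi\big|\le\tfrac12\,\mathbb E_P|\bar\lambda-1|\le\tfrac14.$$
Together with (9), this gives $P(M>B)\ge1/4$. Consequently,
$$\mathbb E_PM\ge\frac{B+1}4\ge\frac{\ln(1+n)}{1120\,\delta^2}.$$

The interval $[8R/\delta,\,T/2]$ contains at least $\lfloor\log_2(\delta T/(16R))\rfloor$ powers of two, and their windows are disjoint. Queries to different groups are distinct. Summing over windows and groups proves the theorem. ∎
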